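# Limits of the slope heuristics with biased models: a nesting dichotomy and exact minimax constants for variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian fixed-design regression, Arlot (2019b) showed that the slope heuristics can estimate the noise variance even when all models are biased. It suffices that the bias is bounded, that a small model is almost as good as the best one, and that the best one has dimension much larger than $\sqrt{n\log n}$. We prove lower bounds, valid for all estimators, over the signals for which the best small model and the best large model have bounded and nearly equal biases. For some collections of polynomial size, both of Arlot's rate conditions are necessary, and under these conditions a dimension jump is asymptotically minimax with the exact constant. For an arbitrary collection of polynomial size and equal biases, there is a dichotomy. If every small model lies in a large one, a dimension gap much larger than $\log n$ suffices for consistent estimation. Otherwise, dimensions much larger than $\sqrt n$ are necessary.

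---

The slope heuristics of Birgé and Massart (2007) reads the noise variance $\sigma^2$ from a jump in the dimension of the selected model. In the rejoinder (Arlot, 2019b) to his survey (Arlot, 2019a), Arlot replaces the usual assumption of a small bias by the assumption that the bias reaches a *plateau*. He then asks whether this can be relaxed further. This paper gives three answers.

- For collections in which every small model lies in a large one, the condition on the dimension can be almost removed, although the dimension jump may have to be replaced (Theorem 1(a)).
- For *every* other collection of polynomial size, no estimator is uniformly consistent when the dimensions are $O(\sqrt n)$ (Theorem 1(b)–(c)).
- For the worst collections of polynomial size, the threshold is exactly of order $\sqrt{n\log n}$. Above it, when the plateau is flat enough for consistency, the dimension jump is optimal including the constant (Theorems 2–3).

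All results concern the estimation of $\sigma^2$, that is, of the constant in the minimal penalty, under Gaussian noise. Bold numbers point to the survey, or to the rejoinder when they start with **R**.

## 1. Framework and tools (Sections **2.1** and **R.1**)

### 1.1. The plateau assumption

We observe $Y=F+\varepsilon\in\mathbb R^n$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The collection $(S_m)_{m\in\mathcal M}$ consists of $N$ linear subspaces, with dimensions $D_m$ and orthogonal projections $\Pi_m$. Let $\overline D=\max_m D_m$.

Fix integers $0\le d<D\le n$. The *small* and *large* models are indexed by
$$\mathcal M_-=\{m: D_m\le d\},\qquad \mathcal M_+=\{m: D_m\ge D\},$$
and both sets are assumed non-empty. Put $b_m(F)=\|(I_n-\Pi_m)F\|^2$ and $b_\pm=\min_{m\in\mathcal M_\pm}b_m$. The plateau class is
$$\Theta(\beta,\Delta)=\bigl\{(F,\sigma^2):\ b_-(F)\le n\beta\sigma^2,\ \ 0\le b_-(F)-b_+(F)\le n\Delta\sigma^2\bigr\}.$$

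Suppose that $d=\lfloor D/20\rfloor$ and that every model of intermediate dimension, if there is any, lies in a large model. Then Theorem 1 of the rejoinder applies throughout $\Theta(\beta,\Delta)$. For large $n$, with probability at least $1-4Nn^{-\gamma}$, it places the jump in $[(1-\eta_n^-)\sigma^2,(1+\eta_n^+)\sigma^2]$, where
$$\eta_n^-+\eta_n^+\le\frac nD\Bigl[20\Delta+(171\sqrt\beta+123)\sqrt{\gamma\log(n)/n}\Bigr].\tag{1}$$
For fixed $\beta$ and polynomial $N$, this gives consistency when
$$D\gg\sqrt{n\log n}\qquad\text{and}\qquad\Delta\ll D/n.\tag{2}$$

We measure precision by the width of such a window. A deterministic rescaling of the estimator moves the window, so we anchor it at $\sigma^2$ and define
$$\mathcal P(w)=\sup_{\widehat C}\ \inf_{(F,\sigma^2)\in\Theta(\beta,\Delta)}\mathbb P\bigl(\sigma^2\le\widehat C\le(1+w)\sigma^2\bigr).$$
The supremum is over all estimators, which may depend on the collection, $\beta$ and $\Delta$.

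In asymptotic statements, $n\to\infty$, possibly along a subsequence, and any quantity not declared fixed may depend on $n$. A width $w$ is *attainable* if $\mathcal P(w)\to1$. Thus $\sigma^2$ can be estimated uniformly consistently, in relative error, if and only if some $w\to0$ is attainable.

### 1.2. Two tools

Throughout, $\xi\sim\mathcal N(0,I_n)$. The first lemma is standard.

**Lemma 1.** *Let $X=\langle u,\xi\rangle+\xi^\top A\xi-\operatorname{tr}A$, where $A$ is symmetric with operator norm at most $1$. Let $V\ge\operatorname{Var}X=\|u\|^2+2\operatorname{tr}A^2$. Then, for $x>0$,*
$$\mathbb P(X>\sqrt{2Vx}+2x)\le e^{-x}.$$
*The maximum of at most $N$ such variables has expectation at most $\sqrt{2V\log N}+2\log N$.*

*Proof.* Diagonalizing $A$ gives $\log\mathbb Ee^{tX}\le Vt^2/[2(1-2t)]$ for $0<t<1/2$. Both claims are the usual consequences of this sub-gamma bound (Boucheron et al., 2013, Sections 2.4–2.5). ∎

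The second lemma is Le Cam's method, for priors that only need to lie near the parameter set.

**Lemma 2.** *Let $\sigma_0^2>(1+w)\sigma_1^2$. For $k=0,1$, let $F^{(k)}$ be a random vector independent of $\xi$, let $P_k$ be the law of $F^{(k)}+\sigma_k\xi$, and put*
$$U_k=\sigma_k^{-1}\operatorname{dist}(F^{(k)},\Theta_k),\qquad\Theta_k=\{F:(F,\sigma_k^2)\in\Theta(\beta,\Delta)\}.$$

*(i) We have $2\mathcal P(w)\le1+\mathrm{TV}(P_0,P_1)+\sum_{k=0}^1\mathbb E\min\{1,U_k/\sqrt{2\pi}\}$.*

*(ii) If $U_0,U_1=O_{\mathbb P}(1)$ and $\limsup\mathrm{TV}(P_0,P_1)<1$, then $w$ is not attainable.*

*Proof.* Let $\widehat C$ succeed with probability at least $p$ throughout $\Theta(\beta,\Delta)$. The events $A_k=\{\sigma_k^2\le\widehat C\le(1+w)\sigma_k^2\}$ are disjoint, so
$$P_0(A_0^c)+P_1(A_1^c)\ge1-\mathrm{TV}(P_0,P_1).$$
The set $\Theta_k$ is closed and contains $0$. If $F$ is at distance $u\sigma_k$ from it, comparison with a nearest point gives
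$$\mathbb P_{F,\sigma_k^2}(A_k^c)\le1-p+\min\{1,u/\sqrt{2\pi}\}\qquad\text{and}\qquad\mathbb P_{F,\sigma_k^2}(A_k^c)\le e^{u^2/2}\sqrt{1-p}.$$
The first bound uses the total variation between two Gaussian shifts, and the second uses the Cauchy–Schwarz inequality. Integrating the first proves (i). If $p\to1$ and $U_k=O_{\mathbb P}(1)$, the second gives $P_k(A_k^c)\to0$, which proves (ii). ∎

## 2. A dichotomy for every collection (Section **R.1**)

Consider the nesting condition
$$\text{every }m\in\mathcal M_-\text{ has some }\overline m\in\mathcal M_+\text{ with }S_m\subset S_{\overline m}.\tag{HN}$$
When it holds, fix a choice of $m\mapsto\overline m$ and take the smallest slope over these nested pairs:
$$\widehat C_{\rm nest}=\min_{m\in\mathcal M_-}\frac{\|(\Pi_{\overline m}-\Pi_m)Y\|^2}{D_{\overline m}-D_m}.$$

**Theorem 1.** *Consider any collection as in Section 1.1 and any $\Delta\ge0$.*

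*(a) Assume (HN). For every $(F,\sigma^2)\in\Theta(\infty,\Delta)$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$-2\sqrt{\frac{x+\log N}{D-d}}\le\frac{\widehat C_{\rm nest}}{\sigma^2}-1\le2\sqrt{\frac x{D-d}}+\frac{2n\Delta+4x}{D-d}.$$

*(b) Assume that (HN) fails. For every $\beta>0$ and $w\ge0$,*
$$\mathcal P(w)\le\frac12+\frac w2\Bigl[1+\frac4\beta+\frac{\overline D+2\log N}{\sqrt{n\beta}}\Bigr].$$

*(c) Assume that (HN) fails, that $\beta>0$ is fixed, and that $\overline D+\log N=O(\sqrt n)$. Then no fixed $w<\beta$ is attainable.*

*Proof.*

**Step 1: nested pairs (proof of (a)).** Take $\sigma=1$. Each numerator in $\widehat C_{\rm nest}$ is a noncentral chi-square with $k=D_{\overline m}-D_m\ge D-d$ degrees of freedom. It is stochastically larger than $\chi^2_k$, and $\mathbb P(\chi_k^2<k-2\sqrt{ky})\le e^{-y}$ (Laurent and Massart, 2000, Lemma 1). A union bound with $y=x+\log N$ gives the left inequality.

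For the best small model, the noncentrality is $\tau=b_m-b_{\overline m}\le n\Delta$. By Lemma 1, with probability at least $1-e^{-x}$, its numerator is at most
$$k+\tau+\sqrt{(4k+8\tau)x}+2x\le k+2\sqrt{kx}+2\tau+4x.$$
This gives the right inequality.

From now on, (HN) fails. Steps 2–4 prove the following deterministic claim.

> **Claim.** There is a plane $E\subset\mathbb R^n$ such that, for all $R,M>0$, some $F^*\in\mathbb R^n$ has the following property. Let $z\perp E$ satisfy
> $$\|z\|\le M\qquad\text{and}\qquad H(z):=\max_m\|\Pi_{S_m+E}\,z\|^2\le4R^2/9.$$
> Then some $F'$ satisfies
> $$\|F'-F^*-z\|\le\frac{3\sqrt2}4\,\frac{H(z)}R,\qquad b_-(F')=b_+(F')\le R^2+\|z\|^2.\tag{3}$$

**Step 2: an extremal pair of models.** Let $\mathcal U\ne\emptyset$ index the small models that lie in no large model. Among the spaces $S_m\cap S_{m'}$ with $m\in\mathcal U$ and $m'\in\mathcal M_+$, let $W$ have maximal dimension. Define the closed cones
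$$K_-=\bigcup_{m\in\mathcal U,\ S_m\supset W}S_m\cap W^\perp,\qquad K_+=\bigcup_{m\in\mathcal M_+,\ S_m\supset W}S_m\cap W^\perp.$$
The first is nonzero by the definition of $\mathcal U$, and the second because $D>d$. The maximality of $W$ gives $K_-\cap K_+=\{0\}$.

Choose unit vectors $f_\pm\in K_\pm$ maximizing $c=\langle f_-,f_+\rangle$. Then $0\le c<1$. Set
$$E=\operatorname{span}(f_-,f_+),\qquad\mu=\frac R{\sqrt{1-c^2}},\qquad G_t=(\mu-t)f_-+(\mu+t)f_+\quad(|t|\le\mu/3).$$

**Step 3: distances to the two cones.** The projection of $G_t$ onto $\mathbb Rf_-$ is $p_*=\theta f_-$, where $\theta=\mu-t+c(\mu+t)>0$. Since $|t|\le\mu/3$, we have $\theta\ge\frac32c(\mu+t)$.

Let $p\in K_-$. By the choice of $c$, $\langle p,f_+\rangle\le c\|p\|$. Moreover,
$$\|p-p_*\|^2=(\|p\|-\theta)^2+2\theta\bigl(\|p\|-\langle p,f_-\rangle\bigr).$$
As $G_t-p_*=(\mu+t)(f_+-cf_-)$, it follows that
$$2\langle G_t-p_*,p-p_*\rangle\le2c(\mu+t)\bigl(\|p\|-\langle p,f_-\rangle\bigr)\le\tfrac23\|p-p_*\|^2.$$

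Let $z'$ be the projection of $z$ onto $W^\perp$, and write $H=H(z)$. Since $E\subset W^\perp$, we have $z'\perp E$. The vector $p-p_*$ lies in $W^\perp$ and in some $S_m+E$, so $\langle z',p-p_*\rangle\le\sqrt H\,\|p-p_*\|$. Therefore
$$\begin{aligned}\|G_t+z'-p\|^2&\ge\|G_t-p_*\|^2+\|z'\|^2+\tfrac13\|p-p_*\|^2-2\sqrt H\,\|p-p_*\|\\&\ge(\mu+t)^2(1-c^2)+\|z'\|^2-3H.\end{aligned}$$
Taking $p=p_*$ gives the same expression without the term $-3H$. The argument is symmetric in the two cones. Hence $\psi_\pm(t)=\operatorname{dist}^2(G_t+z',K_\pm)$ satisfies
$$-3H\le\psi_\pm(t)-(\mu\mp t)^2(1-c^2)-\|z'\|^2\le0.\tag{4}$$

**Step 4: returning to the plateau (proof of the claim).** By (4), the continuous function $\psi_--\psi_+$ is within $3H$ of $4R^2t/\mu$. It therefore vanishes at some $t$ with $|t|\le3H\mu/(4R^2)\le\mu/3$. At this $t$, the smaller of the two upper bounds in (4) gives $\psi_-(t)=\psi_+(t)\le R^2+\|z\|^2$. In addition,
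$$\|G_t-G_0\|=|t|\sqrt{2(1-c)}\le|t|\sqrt{2(1-c^2)}\le\frac{3\sqrt2}4\,\frac HR.$$

A vector space is not a finite union of proper subspaces, so some $g\in W$ lies outside every model that does not contain $W$. Rescale $g$ so that its distance to each such model exceeds $R+2M+2\mu$. Set $F^*=g+G_0$ and $F'=g+G_t+z$.

Models that do not contain $W$ are at distance more than $R+M$ from $F'$. Consequently $b_+(F')=\psi_+(t)$ and $\min_{m\in\mathcal U}b_m(F')=\psi_-(t)$. Every other small model lies in a large one, so it satisfies $b_m\ge b_+$. This proves (3).

**Step 5: hiding variance in the signal (proof of (b) and (c)).** Let $\delta>w$ and $z\sim\mathcal N(0,\delta\Pi_{E^\perp})$. We apply Lemma 2 to
$$(F^{(0)},\sigma_0^2)=(F^*,1+\delta),\qquad(F^{(1)},\sigma_1^2)=(F^*+z,1).$$
The laws $P_0$ and $P_1$ differ only through their variance on the plane $E$. Hence $P_0\ge P_1/(1+\delta)$, and $\mathrm{TV}(P_0,P_1)\le\delta/(1+\delta)$.

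Each $\|\Pi_{S_m+E}\,z\|^2/\delta$ is a chi-square with at most $\overline D$ degrees of freedom. Lemma 1 gives
$$\mathbb EH(z)\le\delta\bigl(\overline D+2\sqrt{\overline D\log N}+2\log N\bigr)\le2\delta(\overline D+2\log N).$$
Choose $R,M$ with $R^2+M^2=n\beta$. The claim with $z=0$ gives $U_0=0$. Whenever $z$ meets the conditions of the claim, $U_1\le3\sqrt2H(z)/(4R)$.

For (b), take $M^2=n\beta/4$. Then $\|z\|\le M$ implies $H(z)\le M^2\le4R^2/9$, and $\mathbb P(\|z\|>M)\le4\delta/\beta$ by Markov's inequality. So
$$\mathbb E\min\{1,U_1/\sqrt{2\pi}\}\le\frac{4\delta}\beta+\sqrt{\frac3{4\pi}}\,\frac{\mathbb EH(z)}{\sqrt{n\beta}}\le\frac{4\delta}\beta+\delta\,\frac{\overline D+2\log N}{\sqrt{n\beta}}.$$
Apply Lemma 2(i) and let $\delta\downarrow w$.

For (c), fix $\delta\in(w,\beta)$ and take $M^2=n(\beta+\delta)/2$. Then $R\asymp\sqrt n$, $H(z)=O_{\mathbb P}(\sqrt n)$, and $\|z\|\le M$ with probability tending to one. So $U_1=O_{\mathbb P}(1)$, and Lemma 2(ii) applies. ∎

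**What the dichotomy says.** Take $\Delta=0$, $\beta>0$ fixed and $N$ at most polynomial in $n$. Under (HN), the condition $D-d\gg\log N$ suffices for consistency, however large the bias is. Without (HN), $\overline D\gg\sqrt n$ is necessary. The bound in (b) does not depend on the angles between the models, so an arbitrarily small violation of (HN) creates the barrier.

For instance, consider the dyadic regressograms with at most $D<n$ cells, where $D$ is a power of two and $d=\lfloor D/20\rfloor\ge2$. Then $D\to\infty$ suffices for consistency. After adding the single model of affine functions, $D\gg\sqrt n$ becomes necessary. Adding a model can make the problem harder because it changes the set of signals that have a plateau.

**Sharpness of (c).** In the regime of (c), Eq. (5)–(6) below show that
$$\frac1n\min_{m\in\mathcal M_-}\|Y-\Pi_mY\|^2=\sigma^2+\frac{b_-}n+o_{\mathbb P}(\sigma^2).$$
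A multiple of this residual estimator attains every fixed $w>\beta$, using only $b_-\le n\beta\sigma^2$. So in this regime the plateau assumption does not improve the attainable width at all.

## 3. Exact precision of the dimension jump (Sections **R.1** and **6.1**)

Let $\operatorname{crit}_C(m)=\|Y-\Pi_mY\|^2+CD_m$. Define $\widehat C_{\rm jump}$ as the solution $C\in\mathbb R$ of
$$\min_{m\in\mathcal M_-}\operatorname{crit}_C(m)=\min_{m\in\mathcal M_+}\operatorname{crit}_C(m).$$
It exists and is unique, because the left side minus the right side is continuous and piecewise linear with slopes at most $d-D$. Its positive part is the threshold estimator of Eq. **(20)**, computed on $\mathcal M_-\cup\mathcal M_+$. It uses neither $\beta$ nor $\Delta$.

The relevant quantities are
$$v_\beta(k)=4n\beta+2k\Bigl(1-\frac kn\Bigr),\qquad h_\beta(k)=\sqrt{2v_\beta(k)\log N},\qquad w^\star=\frac{n\Delta+h_\beta(d)+h_\beta(D)}{D-d}.$$

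### 3.1. Upper bound

**Theorem 2.** *Consider any collection as in Section 1.1, any $\beta,\Delta\ge0$ and any $(F,\sigma^2)\in\Theta(\beta,\Delta)$. For $x>0$, with probability at least $1-5e^{-x}$,*
$$-\frac{h_\beta(d)+r}{D-d}\le\frac{\widehat C_{\rm jump}}{\sigma^2}-1\le\frac{n\Delta+h_\beta(D)+r}{D-d},$$
*where $r=4\sqrt{(8\beta+1)nx}+4\log N+8x$.*

*Proof.* We refine the argument of Section **R.1** by centering at the empirical noise variance.

**Step 1: concentration.** Take $\sigma=1$ and let $s=\|\varepsilon\|^2/n$. Then
$$\operatorname{crit}_C(m)=\|\varepsilon\|^2+b_m+X_m+(C-s)D_m,\tag{5}$$
where
$$X_m=2\langle(I_n-\Pi_m)F,\varepsilon\rangle-\varepsilon^\top\Bigl(\Pi_m-\frac{D_m}nI_n\Bigr)\varepsilon.$$
This variable is centered, with variance $V_m=4b_m+2D_m(1-D_m/n)$.

Let $m_\pm\in\mathcal M_\pm$ achieve $b_\pm$. Put $y=x+\log N$ and $\zeta=\sqrt{(8\beta+1)nx}$, and note that $2v_\beta\le(8\beta+1)n$. By Lemma 1, with probability at least $1-5e^{-x}$,
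$$X_m\ge-\sqrt{2V_my}-2y\ \text{ for all }m,\qquad X_{m_\pm}\le\zeta+2x,\qquad n|s-1|\le2\zeta+2x.$$

For $m\in\mathcal M_\pm$, let $e=b_m-b_\pm\ge0$. Then $V_m\le v_\beta(D_m)+4e$ and $\sqrt{8ey}\le e+2y$. On the event above, this gives
$$b_m+X_m\ge b_\pm-h_\beta(D_m)-\zeta-4y,\qquad b_{m_\pm}+X_{m_\pm}\le b_\pm+\zeta+2x.\tag{6}$$

**Step 2: location of the jump.** Let $C=\widehat C_{\rm jump}$ and $f=h_\beta+2\zeta+4y+2x$. Some small $m$ has $\operatorname{crit}_C(m)\le\operatorname{crit}_C(m_+)$, and some large $m'$ has $\operatorname{crit}_C(m')\le\operatorname{crit}_C(m_-)$. By (5), (6) and $0\le b_--b_+\le n\Delta$,
$$-\frac{f(D_m)}{D-D_m}\le C-s\le\frac{n\Delta+f(D_{m'})}{D_{m'}-d}.$$
The function $f$ is concave and nonnegative on $[0,n]$. So $f(k)/(D-k)$ is nondecreasing for $k<D$, and $(n\Delta+f(k))/(k-d)$ is nonincreasing for $k>d$. We may therefore replace $D_m$ by $d$ and $D_{m'}$ by $D$. Finally, $|s-1|\le(2\zeta+2x)/(D-d)$. ∎

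Suppose that $\beta>0$ is fixed, $N\to\infty$ and $w^\star\to0$, which forces $\log N=o(n)$. With $x=\sqrt{\log N}$ we get $r=o(\sqrt{n\log N})$. A deterministic multiple of $\widehat C_{\rm jump}$ thus attains the width $(1+o(1))w^\star$, for every collection.

The dimension jump need not benefit from (HN). Take $d=1$ and the three models $\operatorname{span}(e_1)$, $\operatorname{span}(e_1,\dots,e_D)$ and $\operatorname{span}(e_2,\dots,e_{D+1})$, where $(e_i)$ is the canonical basis. For $F=\sqrt{n\beta}\,(e_1+e_{D+1})$ and $\sigma=1$, all three biases are equal, and
$$(D-1)\,\widehat C_{\rm jump}=\sum_{i=2}^D\varepsilon_i^2+(Y_{D+1}^2-Y_1^2)_+.$$
Here $Y_{D+1}^2-Y_1^2=2\sqrt{n\beta}\,(\varepsilon_{D+1}-\varepsilon_1)+O_{\mathbb P}(1)$. If $\beta>0$ is fixed and $1\ll D\ll\sqrt n$, the jump exceeds any fixed constant larger than $1$ with probability tending to $1/2$. In contrast, $\widehat C_{\rm nest}$ is consistent.

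### 3.2. Matching lower bound

**Theorem 3.** *Assume that $N\to\infty$, $\log N=O(\log n)$, and $\min\{d,n-D\}\ge n^\nu$ for some fixed $\nu\in(0,1)$. For large $n$, there is a collection of $N$ coordinate subspaces, each of dimension $d$ or $D$, such that the following holds for every fixed $\beta>0$ and every sequence $\Delta\ge0$.*

*(a) If $w\to0$ and $\limsup w/w^\star<1$, then $\limsup\mathcal P(w)\le1/2$.*

*(b) If $D-d=o(\sqrt{n\log N})$, then no fixed $w<\beta$ is attainable.*

The idea is as follows. The smallest empirical risk among many equally good models is biased downward, whereas that of a single better model is not, and the data cannot tell these two situations apart. We hide a better model among the large models under one variance, and among the small models under the other. The next lemma, a truncated second-moment argument, says how much can be hidden.

**Lemma 3.** *For $1\le j\le M$, let $Q_j=\mathcal N(\theta_j,I_n+\operatorname{diag}s_j)$. Assume that all $\theta_j$ are supported in one set of coordinates and all $s_j$ in its complement. Put $\Gamma_{jj'}=\langle\theta_j,\theta_{j'}\rangle+\frac12\langle s_j,s_{j'}\rangle$. Suppose that $M\to\infty$ and*
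$$n\max_j\|s_j\|_\infty^4\to0,\qquad\max_{j\ne j'}|\Gamma_{jj'}|\to0,\qquad\limsup\max_j\frac{\Gamma_{jj}}{2\log M}<1.$$
*Then $\mathrm{TV}\bigl(M^{-1}\sum_jQ_j,\ \mathcal N(0,I_n)\bigr)\to0$.*

*Proof.* Let $Q=\mathcal N(0,I_n)$ and $L_j=dQ_j/dQ$. Under $Q_j$, the variable $\log L_j$ has variance $\Gamma_{jj}$ and mean
$$\tfrac12\|\theta_j\|^2+\tfrac12\sum_i\bigl[s_{j,i}-\log(1+s_{j,i})\bigr]=(1+o(1))\,\Gamma_{jj}/2.$$
By Chebyshev's inequality, there is a fixed $\eta>0$ such that $\max_jQ_j(L_j>M^{1-\eta})\to0$. Gaussian integration gives, uniformly over $j\ne j'$,
$$\log\mathbb E_Q[L_jL_{j'}]=\langle\theta_j,\theta_{j'}\rangle-\tfrac12\sum_i\log(1-s_{j,i}s_{j',i})=\Gamma_{jj'}+o(1)=o(1).$$
Hence $\widetilde L=M^{-1}\sum_jL_j\mathbf 1\{L_j\le M^{1-\eta}\}$ satisfies $\mathbb E_Q\widetilde L\to1$ and $\mathbb E_Q\widetilde L^2\le M^{-\eta}+1+o(1)$. So $\widetilde L\to1$ in $L^2(Q)$. The discarded part of $M^{-1}\sum_jL_j$ is nonnegative and has mean $o(1)$, which concludes the proof. ∎

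*Proof of Theorem 3.* All estimates below are for large $n$ and are uniform over the models.

**Step 1: the collection.** Let $q\in[n^{\nu/3}/2,n^{\nu/3}]$ be a power of two. Split the coordinates into $\{1,2\}$, a set $K$ identified with $\mathbb F_q^2$, and the remaining set $T$. Fix an integer $\ell$ with $q^\ell\ge N$. Let the sets $J_m\subset K$ be the graphs of $N$ distinct polynomials of degree less than $\ell$ over $\mathbb F_q$. Then $|J_m|=q$, and $|J_m\cap J_{m'}|\le\ell$ for $m\ne m'$.

Set $D_m=d$ for $\lfloor N/2\rfloor$ indices and $D_m=D$ for the others. Choose sets $I_m\subset T$ of size $D_m-1-q^2+q$ such that the vectors $\omega_m=\mathbf 1_{I_m}-(|I_m|/|T|)\mathbf 1_T$ satisfy
$$|\langle\omega_m,\omega_{m'}\rangle|\le n^{2/3}\qquad(m\ne m').\tag{7}$$
Such sets exist. Indeed, for independent uniform subsets, each inner product is a centered hypergeometric variable. By Hoeffding (1963), it violates (7) with probability at most $2e^{-2n^{1/3}}$, and a union bound applies. Note that $\sum_i\omega_{m,i}=0$ and $\|\omega_m\|^2=D_m(1-D_m/n)+O(q^2)$.

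Let $S_m$ be spanned by the coordinates in $I_m\cup(K\setminus J_m)$, together with coordinate $1$ if $m$ is small and coordinate $2$ if $m$ is large. Define
$$Z_m(F)=\sum_{i\in T}\omega_{m,i}F_i^2-\sum_{i\in J_m}F_i^2,\qquad\Psi=\max_{\mathcal M_+}Z_m-\max_{\mathcal M_-}Z_m.$$
Since $\mathbf 1_{T\setminus I_m}=(1-|I_m|/|T|)\mathbf 1_T-\omega_m$, we have
$$\phi(F):=b_-(F)-b_+(F)=F_2^2-F_1^2+\frac{D-d}{|T|}\sum_{i\in T}F_i^2+\Psi(F).\tag{8}$$

**Step 2: a family of priors.** We treat both cases together. Let $w_\infty=\lim w$, so that $w_\infty=0$ in (a) and $w_\infty=w<\beta$ in (b). Put $\overline\delta=w_\infty/(1+w_\infty)$. Fix $\eta>0$ small enough that
$$\alpha:=\beta(1-\overline\delta)-\overline\delta-2\eta>0\qquad\text{and}\qquad1-2\eta-\sqrt{\overline\delta}>0.$$
Let $a=\sqrt{n\alpha/q}$. For $m\in\mathcal M_\pm$, the following quantities depend only on the sign:
$$v_\pm=4n\alpha+2\|\omega_m\|^2,\qquad h_\pm=\sqrt{2v_\pm\log N},\qquad\lambda_\pm=(1-\eta)\,h_\pm/v_\pm.$$
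We have $h_-\sim h_\alpha(d)$ and $h_+\sim h_\alpha(D)$, both of order $\sqrt{n\log N}$. Also $\overline\lambda:=\max\lambda_\pm=O(\sqrt{\log(N)/n})$.

Set
$$w'=w+1/n,\qquad\sigma_0^2=1-2\overline\lambda,\qquad\sigma_1^2=\frac{\sigma_0^2}{1+w'},\qquad\delta_k=1-\sigma_k^2.$$
For a number $\kappa=o(n)$ to be chosen in Step 4, let $F^*=\sqrt{\eta n-\kappa}\,e_1+\sqrt{\eta n}\,e_2+a\mathbf 1_K$. For $k\in\{0,1\}$, $m\in\mathcal M_\pm$ and $0\le\lambda\le\lambda_\pm$, define
$$\pi_{k,m,\lambda}=\mathcal N\bigl(F^*-2\lambda a\mathbf 1_{J_m},\ \delta_kI_n+2\lambda\operatorname{diag}\omega_m\bigr).$$
The coordinate variances lie in $[0,\overline s]$, where $\overline s:=\delta_1+2\overline\lambda=\overline\delta+o(1)<1$. By (8), under this prior,
$$\mathbb E\phi=\kappa+\delta_k(D-d)+\mathbb E\Psi,\tag{9}$$
and $\mathbb E\Psi$ does not depend on $\kappa$.

**Step 3: the range of $\mathbb E\Psi$.** Under $\pi_{k,m,\lambda}$,
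$$\mathbb EZ_{m'}+q(a^2+\delta_k)=2\lambda\langle\omega_m,\omega_{m'}\rangle+4\lambda(1-\lambda)a^2|J_m\cap J_{m'}|.$$
Take $m$ large and $\lambda=\lambda_+$. The right side equals $(1-\eta+o(1))h_+$ for $m'=m$. For $m'\ne m$, it is $O(\overline\lambda(n^{2/3}+n/q))=o(h_+)$.

For every small $m'$, we have $\operatorname{Var}Z_{m'}\le\overline s\,(v_-+2q)$. Lemma 1 then gives
$$\mathbb E\max_{\mathcal M_-}(Z_{m'}-\mathbb EZ_{m'})\le\bigl(\sqrt{\overline\delta}+o(1)\bigr)h_-.$$
Since $\max_{\mathcal M_+}Z_{m'}\ge Z_m$, it follows that $\mathbb E\Psi$ is at least the right endpoint of
$$\mathcal I=\Bigl[-(1-2\eta)h_-+\sqrt{\overline\delta}\,h_+,\ \ (1-2\eta)h_+-\sqrt{\overline\delta}\,h_-\Bigr].$$
Symmetrically, for $m$ small and $\lambda=\lambda_-$, $\mathbb E\Psi$ is at most the left endpoint.

Form $M=\lfloor N/2\rfloor$ disjoint pairs, each made of one small and one large model. The expectation $\mathbb E\Psi$ is continuous in $\lambda$, and $\pi_{k,m,0}$ does not depend on $m$. So, for each $k$, each pair and each $u\in\mathcal I$, the intermediate value theorem gives a member $m$ of the pair and an admissible $\lambda$ such that $\mathbb E\Psi=u$ under $\pi_{k,m,\lambda}$.

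**Step 4: choice of the two priors.** The length of $\mathcal I$ is $|\mathcal I|=(1-2\eta-\sqrt{\overline\delta})(h_-+h_+)$. We claim that
$$(D-d)\,w'\le n\Delta+|\mathcal I|.\tag{10}$$
In case (a), this holds when $\eta$ is small enough, because $\overline\delta=0$, $h_\alpha\ge\sqrt{\alpha/\beta}\,h_\beta$ and $\limsup w/w^\star<1$. In case (b), the left side is $o(|\mathcal I|)$.

Since $\delta_1-\delta_0=\sigma_1^2w'$ and $\sigma_1\le1$, Eq. (10) allows us to write
$$(\delta_1-\delta_0)(D-d)=\tau_1+u_0-u_1\qquad\text{with }\tau_1\in[0,n\Delta\sigma_1^2]\text{ and }u_0,u_1\in\mathcal I.$$
Put $\tau_0=0$ and $\kappa=-\delta_0(D-d)-u_0=O(\sqrt{n\log N})$.

For each $k$ and each of the $M$ pairs, select by Step 3 a prior with $\mathbb E\Psi=u_k$. Let $F^{(k)}$ follow the uniform mixture of these $M$ priors. By (9), every component satisfies $\mathbb E\phi=\tau_k$.

**Step 5: the priors lie near the plateau class.** Let $F$ be drawn from one component. For every model $m'$, direct computation gives
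$$\mathbb Eb_{m'}\le n\bigl(\eta+\alpha+\overline s+o(1)\bigr),\qquad\operatorname{Var}b_{m'}=O(n).$$
The function $\phi$ is locally Lipschitz, and $\|\nabla\phi\|^2\le8(b_-+b_+)$. The Gaussian Poincaré inequality $\operatorname{Var}g(\xi)\le\mathbb E\|\nabla g(\xi)\|^2$ therefore gives $\operatorname{Var}\phi=O(\overline sn)$.

Let $F'$ be obtained from $F$ by replacing $F_2$ with $(F_2^2+\tau_k-\phi(F))^{1/2}$. Since $F_2=\sqrt{\eta n}+O_{\mathbb P}(1)$, this is well defined with probability tending to one, and
$$\|F'-F\|\le|\phi(F)-\tau_k|/F_2=O_{\mathbb P}(\sqrt{\overline s}).$$
By (8), $\phi(F')=\tau_k\in[0,n\Delta\sigma_k^2]$. Moreover, for any fixed small $m'$,
$$b_-(F')\le b_{m'}(F)+|\phi(F)-\tau_k|\le n\bigl[\beta(1-\overline\delta)-\eta+o_{\mathbb P}(1)\bigr].$$
Because $\sigma_k^2\ge1-\overline\delta-o(1)$, we get $F'\in\Theta_k$ with probability tending to one. Hence $U_k=O_{\mathbb P}(\sqrt{\overline s})$. This is $o_{\mathbb P}(1)$ in case (a) and $O_{\mathbb P}(1)$ in case (b).

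**Step 6: the two mixtures are indistinguishable.** If $F\sim\pi_{k,m,\lambda}$, then
$$F+\sigma_k\xi-F^*\sim\mathcal N\bigl(-2\lambda a\mathbf 1_{J_m},\ I_n+2\lambda\operatorname{diag}\omega_m\bigr).$$
For each $k$, the $M$ components involve distinct models. In the notation of Lemma 3,
$$\Gamma_{jj}\le\max_\pm\lambda_\pm^2v_\pm=2(1-\eta)^2\log N,\qquad|\Gamma_{jj'}|=O\bigl(\overline\lambda^2(n/q+n^{2/3})\bigr)=o(1)\quad(j\ne j'),$$
and $n\overline\lambda^4\to0$. So both $P_0$ and $P_1$ are within $o(1)$ of $\mathcal N(F^*,I_n)$ in total variation. Lemma 2(i) proves (a), and Lemma 2(ii) proves (b). ∎

**Consequence for the rejoinder.** For this collection, Theorems 2 and 3 show that uniformly consistent estimation is possible if and only if $w^\star\to0$. In that case the minimax width is $(1+o(1))w^\star$.

Take $N=\lfloor n^{\gamma_0}\rfloor$ with $\gamma_0>0$ and $d=\lfloor D/20\rfloor$, with $D$ in the range allowed by Theorem 3. The collection has no intermediate model, so the theorem of the rejoinder covers the whole class. The condition $w^\star\to0$ is then equivalent to (2). *Both conditions in (2) are therefore necessary, logarithm included, whatever the estimator.* If moreover $D=o(n)$, then
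$$w^\star\sim\frac{20}{19}\,\frac nD\Bigl[\Delta+\sqrt{32\,\beta\,\gamma_0\log(n)/n}\Bigr].$$
For fixed $\beta>0$, this has the same order as (1).

### 3.3. Collections containing $\mathbb R^n$ (Sections **2.5** and **6.1**)

When $D=n$, we have $b_+=0$. The class $\Theta(\Delta,\Delta)$ then only requires some small model to have bias $b_m/n\le\Delta\sigma^2$. This is the setting of Theorem **1** and Proposition **3**, where the slope heuristics is shown to be minimax up to logarithmic factors. In the worst case over collections, the factor $\sqrt{\log N}$ is needed.

**Theorem 4.** *Assume that $N\to\infty$, $\log N=O(\log n)$, $D=n$, $d/n\to\rho\in(0,1)$ and $\beta=\Delta\to0$. Let*
$$w^\circ=\frac{n\Delta+2\sqrt{d(1-d/n)\log N}}{n-d},$$
*and fix $\eta\in(0,1)$. For every collection as in Section 1.1, a deterministic multiple of $\widehat C_{\rm jump}$ attains $(1+\eta)w^\circ$. For some collection of $N$ coordinate subspaces, $\limsup\mathcal P((1-\eta)w^\circ)\le1/2$.*

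*Proof.* The upper bound follows from Theorem 2 with $x=\sqrt{\log N}$, since $h_\Delta(d)+h_\Delta(n)+2r\sim h_0(d)$.

For the lower bound, take $\mathbb R^n$ and $N-1$ subspaces spanned by sets $I_m$ of $d$ coordinates. Choose these sets so that $\omega_m=\mathbf 1_{I_m}-(d/n)\mathbf 1$ satisfies (7). Set
$$\lambda=(1-\eta)\frac{h_0(d)}{v_0(d)},\qquad\tau=(1-\eta)\frac{n\Delta}{n-d},\qquad\sigma_0^2=1,\qquad\sigma_1^2=\frac{1-2\lambda d/n}{1+\tau}.$$
Then $\sigma_0^2/\sigma_1^2>1+\tau+2\lambda d/n=1+(1-\eta)w^\circ$.

Let $F^{(0)}=0$. Draw a small model $m$ uniformly, and then draw $F^{(1)}$ from $\mathcal N(0,(1-\sigma_1^2)I_n+2\lambda\operatorname{diag}\omega_m)$. The coordinates outside $I_m$ have variance $\tau\sigma_1^2$. By the law of large numbers, $b_m(F^{(1)})\le n\Delta\sigma_1^2$ with probability tending to one. So $U_0=0$ and $\mathbb P(U_1=0)\to1$.

Lemma 3, with $\theta_m=0$ and $s_m=2\lambda\omega_m$, gives $\mathrm{TV}(P_0,P_1)\to0$. Lemma 2(i) concludes the proof. ∎

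## 4. Related results (Section **6**)

The closest results are the upper bounds of Arlot (2019a,b), which build on Birgé and Massart (2007) and Arlot and Bach (2009). Theorem 2 sharpens their argument for the two-group jump. We know of no earlier lower bound over the plateau class. Finocchio and Schmidt-Hieber (2020) study variance estimation when a known set of means vanishes, which corresponds to a single nested pair with $\Delta=0$.

It is classical that the log-likelihood ratio of two equally misspecified non-nested models can fluctuate at order $\sqrt n$ (Vuong, 1989). It is also known that such fluctuations can overwhelm the usual penalties (Findley, 1991; Sin and White, 1996). This is the mechanism of the example in Section 3.1. That example also shows that the failure of the empirical risk need not imply the failure of all estimators. Theorem 1 determines when all estimators fail.

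Several devices in the proofs are standard. Trading noise variance for a random mean is common in lower bounds with unknown variance (Baraud, 2004; Verzelen, 2012). Lemma 3 follows the truncation method of Ingster and Suslina (2003). Graphs of polynomials are used as nearly disjoint sets by Nisan and Wigderson (1994).

## 5. Open problems (Section **8.2**)

**The critical window.** When $D-d\asymp\sqrt{n\log N}$, Theorem 3 rules out consistency, but we do not obtain the exact minimax width.

**Smaller classes.** As in the rejoinder, we put no bound on $\|F\|$, and the lower bounds of Theorems 1 and 3 use signals whose norm may be much larger than $\sigma\sqrt n$. With such a bound, the angles between the models should matter. Also, $\Theta(\beta,\Delta)$ does not constrain the models of intermediate dimension. If some of them lie in no large model, requiring that they never beat $b_+$ defines a smaller class, which Theorem 1(b)–(c) does not cover.

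**Model selection.** Our lower bounds do not rule out oracle inequalities, since a biased problem can tolerate a poorly calibrated penalty. It would be interesting to quantify the excess risk caused by not knowing $\sigma^2$ in these regimes.
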